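# Termination of the Mean Shift Tracker Is Undecidable in Exact Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

A single frame is constructed on which the mean shift tracker of Comaniciu, Ramesh and Meer acts as a universal computer. The tracker is the published one, with the Epanechnikov kernel, the step-halving test and a stopping threshold of at most one pixel. It is run in exact arithmetic with subpixel locations. The frame is finite, and the target histogram is rational and has fewer than $32^3$ bins. On this frame it is undecidable whether the tracker stops from a given rational location, although the Bhattacharyya coefficient never decreases. The lengths of the runs that do stop have no computable bound. On a second frame, with the usual precomputed normalization, an implementation accurate to $B$ bits needs $\Omega(2^{B/2})$ iterations.

## 1 Introduction

The tracker of Comaniciu, Ramesh and Meer [5] locates a target by maximizing the Bhattacharyya coefficient between two color histograms. It replaces exhaustive search by mean shift iterations, of which 4.19 per frame were needed in the main experiment of [5]. Two arguments support the procedure. One is a convergence theorem for mean shift with fixed weights. The other is a test that halves any step which would lower the coefficient.

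The theory for fixed weights has since been corrected [12] and extended. With the Epanechnikov kernel the iterations end after finitely many steps [4, 8], and convergence rates are known for a large class of smoother kernels [16]. The tracker, however, recomputes its weights at every step. One would like to strengthen the analysis of [5] to a bound on the number of iterations, or at least to a test for termination.

We show that in exact arithmetic neither is possible. On one fixed frame the tracker simulates a universal register machine, whose input is the subpixel part of the initial location. The halving test accepts every step of the simulation. The result therefore also covers the simplified implementation in [6], which omits the test.

Section 2 recalls the tracker and states the main theorem. Section 3 shows that its behavior near finitely many points can be prescribed almost freely. The universal frame is built in Section 4, lower bounds are derived in Section 5, and Section 6 discusses limitations and related work. The longer proofs are in the Appendix.

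## 2 Analysis of the Localization Loop

### 2.1 The Iteration

We scale the coordinates so that the window has radius one. The pixels are the nodes of $h^{-1}\mathbb Z^2$ in a rectangle, where the integer $h$ is the radius in pixels. A point $x$ is *visible* from $y$ if $|x-y|<1$. The *rim* of $y$ is the circle $|x-y|=1$. For a finite set $X$ put

$$P_X(y)=\sum_{x\in X}\bigl(1-|x-y|^2\bigr)_+ .\tag{1}$$

Let $X_u$ be the set of pixels of color $u$, and write $P_u=P_{X_u}$ and $Z=\sum_uP_u$. Given a target model $q$, the candidate histogram and the Bhattacharyya coefficient are

$$p_u(y)=C\,P_u(y),\qquad \rho(y)=\sum_u\sqrt{p_u(y)q_u}.\tag{2}$$

In [5] the factor $C$ is *precomputed* as the value of $1/Z$ at a lattice node. We also allow the *recomputed* normalization $C=1/Z(y)$.

Let $T(y)$ be the weighted mean of the visible pixels, a pixel of color $u$ having weight $\sqrt{q_u/p_u(y)}$. One iteration of the tracker is as follows.

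1. Set $y_1\leftarrow T(y_0)$.
2. While $\rho(y_1)<\rho(y_0)$, set $y_1\leftarrow (y_0+y_1)/2$.
3. Stop if $y_1$ is less than $\epsilon$ pixels from $y_0$. Otherwise set $y_0\leftarrow y_1$ and repeat.

Here $0<\epsilon\le1$. We write $\tau(y)$ for the number of iterations from the start $y$, with $\tau(y)=\infty$ if the tracker never stops.

### 2.2 An Undecidability Theorem

**Theorem 1.** *There exist a finite frame with fewer than $32^3$ colors, a radius $h$, a rational model $q$, and a computable sequence of nonempty open rational rectangles $U_1,U_2,\dots$ inside one pixel, with the following property. In exact arithmetic, for either normalization, every $\epsilon\in(0,1]$ and every $y\in U_i$,*

$$\tau(y)<\infty\iff\text{the $i$-th Turing machine halts on empty input.}$$

*On these runs Step 2 never halves a step, and $p_u>0$ for all colors at all visited locations.*

The last property is the positivity assumption made in the derivation of the algorithm in [5].

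## 3 Color Patterns with Prescribed Local Behavior

Our frames consist of finitely many *painted* pixels on a background whose color has model probability zero. Each painted color has a coefficient $c_u>0$, and $q_u$ is proportional to $c_u^2$. With $m_u(y)$ the number of visible pixels of color $u$, define

$$F=\sum_uc_uP_u^{1/2},\qquad W=\sum_uc_um_uP_u^{-1/2},\tag{3}$$

where invisible colors are omitted. Then $\rho$ is a constant multiple of $\sqrt C\,F$. Wherever no painted pixel is on the rim of $y$,

$$\nabla F(y)=W(y)\,(T(y)-y).\tag{4}$$

Fix a finite set $A$ of rational points, called *sites*. Each site $a$ has a successor $a'\in A$, and its step $v=a'-a$ satisfies $|v|<1$. A site is *resting* if $v=0$ and *moving* otherwise. A moving site carries a rational vector $e$ with $v\cdot e=-1$. We add the subscript $a$ when needed. Put

$$N_a(y)=\sum_uc_uP_u(y)^{-1/2}\sum_{x\in X_u\text{ visible}}(x-a'),\qquad\text{so that}\quad T=a'+N_a/W.\tag{5}$$

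The *data* at a moving site are the eleven numbers

$$F,\quad W,\quad N=N_a,\quad J=\text{Jacobian of }N_a,\quad R=\partial_eW,\quad Q=\partial_e^2N_a,\tag{6}$$

evaluated at $a$. The data at a resting site are $F$, $W$, $N$ and $\operatorname{tr}J$. A *data vector* lists the data at all sites, with the $F$ entries taken modulo a common additive constant. Data vectors add over colors and are linear in the coefficients.

A *pattern* is a finite multiset $X$ of points, none of them on the rim of a site. Let $\Phi(X)$ be its data vector as a single color with coefficient one. Suppose that $m>0$ of its points are visible from $a$, with centroid $a+z$, and let $D=P_X(a)/m$. For small $\eta$ we have $P_X(a+\eta)=m(D+2z\cdot\eta-|\eta|^2)$. The data at $a$ are therefore $\sqrt m$ times

$$\begin{aligned}
F&=D^{1/2},& W&=D^{-1/2},\\
N&=D^{-1/2}(z-v),& J&=-D^{-3/2}(z-v)z^{\top},\\
R&=-D^{-3/2}\,z\cdot e,& Q&=\bigl(3D^{-5/2}(z\cdot e)^2+D^{-3/2}|e|^2\bigr)(z-v).
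\end{aligned}\tag{7}$$

A color lying just inside the rim of $a$ has small $D$. It has a large effect at $a$ and, if it stays away from the other rims, a bounded effect at all other sites. This lets us program the sites separately even though their windows overlap.

Let $\mathcal K$ be the convex cone generated by all vectors $\Phi(X)$.

**Lemma 1.** *(a) A vector in $\operatorname{int}\mathcal K$ stays there if its $R$ entries are increased and its $Q$ entries are changed arbitrarily.*

*(b) Let $\Theta$ be a data vector with equal $F$ entries, and with $W>0$ and $N=0$ at every site. Assume that $\nu^\top J\nu<0$ at each moving site, where $\nu$ is a unit normal to $v$, and that $\operatorname{tr}J<0$ at each resting site. Then $\Theta\in\operatorname{int}\mathcal K$ once its $R$ entries are made large enough.*

To obtain a digital image and a rational model we must control the square roots. Call a color $(X,c)$ *exact* if $X$ is a finite set of rational points, $c^2$ is rational, and $c^2P_X(a)$ is the square of a positive rational for every site $a$. By (7), an exact color has rational data at every site whose rim it avoids.

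**Lemma 2.** *Every rational $\Theta\in\operatorname{int}\mathcal K$ is the data vector of at most $11|A|$ pairwise disjoint exact colors. They can be chosen to avoid the rims of the sites and any given finite set.*

## 4 A Universal Frame

### 4.1 Machine Representation

We use the universal register machine of Korec [11], which has eight registers and 22 instructions. An instruction either increments a register, or tests a register, decrements it if it is positive, and branches on the outcome. By universality, one can compute from $i$ initial register contents on which the machine halts if and only if the $i$-th Turing machine halts on empty input. The size of the machine matters only for the number of colors.

Following Minsky [13] and Conway [7], we store the registers as the exponents of the primes $2,3,\dots,19$ in one positive integer $n$. The exponent of 23 is ignored, so the initial $n$ can be made as large as we wish.

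An *operation* $(l,k,d)$ consists of three positive integers, with $d$ even, and is applied only when $l$ divides $n$. It performs

$$t=n/l,\qquad n\leftarrow n+kt,\tag{8}$$

and selects the next operation, or halts, according to $t \bmod d$.

For the register with prime $\pi$, an increment is the operation $(1,\pi-1,2)$. A test is $(1,22,2\pi)$, which multiplies $n$ by 23 and detects whether $\pi$ divides $n$. If it does, the decrement $(\pi,23-\pi,2)$ follows. The values of $d$ over all operations sum to at most $22\cdot40=880$.

### 4.2 Sites and Gates

Each operation receives a cycle of *loop sites* $a_1\to a_2\to\dots\to a_d\to a_1$. One resting site represents halting. All these sites are distinct rational points of the segment $[0,\frac1{10}]\times\{0\}$. For $a=a_j$ define

$$\nu_a=(0,(-1)^j),\qquad e_a=-v_a/|v_a|^2,\qquad f_a=\tfrac12|e_a|^2\nu_a.\tag{9}$$

The *gate* of $a$ is the point $b_a=a+\nu_a$ on its rim. Expanding $|y-b_a|^2$ at $y=a+\delta e_a+\sigma f_a$ shows that

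$$b_a\text{ is visible from }y\iff\sigma>\delta^2+\tfrac14|e_a|^2\sigma^2.\tag{10}$$

Each loop site $a=a_j$ also has an *exit site*

$$a^*=a'-\tfrac15(b_a-a').\tag{11}$$

The successor of $a^*$ is the first site of the operation selected when $t\equiv j \pmod d$, or the resting site if the machine then halts. We choose the abscissae generically, so that the exit sites are distinct.

Exit sites have ordinate $\pm\frac15$ and abscissa in $[-0.02,0.12]$. It follows that all steps are shorter than one, and that $b_a$ lies on the rim of no site other than $a$. It also follows that

$$v_{a^*}\cdot(b_a-a')\ge0.2-0.012>0.\tag{12}$$

We next choose the Jacobians of $T$. At a loop site of the operation $(l,k,d)$, let

$$L_ae_a=4^{-k}e_{a'},\qquad L_af_a=4^{-2k-l}f_{a'}.\tag{13}$$

By (12) there is a rational $g_a$ for which the vector

$$E_a=\tfrac65L_ae_a+g_a(b_a-a')\tag{14}$$

satisfies $v_{a^*}\cdot E_a=-\frac12$. Put $e_{a^*}=2E_a$. Let $L_{a^*}$ act as minus the identity on the normal of $v_{a^*}$, and let

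$$L_{a^*}e_{a^*}=2\cdot4^{-k}\bigl(e_++\tfrac12\,4^{-l_+}f_+\bigr).\tag{15}$$

The subscript $+$ refers to the successor of $a^*$ and its operation. If that successor is resting, the right side of (15) is replaced by zero.

All these matrices are rational and satisfy $\nu^\top L\nu<0$. At loop sites this holds because $\nu_{a'}=-\nu_a$.

**Lemma 3.** *There is a family of at most 20251 disjoint exact colors for which $F$ has the same value $F_*>0$ at all sites, and the following hold near the sites.*

*(a) At a loop site, for $y=a+\delta e_a+\sigma f_a$ with $0<\sigma\le\delta$ and the gate visible,*

$$T(y)=a'+\omega\bigl[\delta L_ae_a+\sigma L_af_a+O(\delta\sigma+\delta^3)\bigr],$$

*where $\omega=1+O(\delta)$ is a scalar. Moreover $F(y)=F_*-6\delta+O(\delta^2)$.*

*(b) At a loop site, for $\delta>0$ and $0<\sigma\le\delta^2$,*

$$T(y)=a^*+\delta E_a+O(\delta^2),\qquad F(y)=F_*-6\delta+O(\delta^2).$$

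*(c) At an exit site,*

$$T(a+\eta)=a'+L_a\eta+O(|\eta|^2),\qquad F(a+\eta)=F_*+6v_a\cdot\eta+O(|\eta|^2).$$

*(d) At the resting site $T$ and $F$ are analytic, $T(a)=a$ and $W(a)=6$. The Jacobian of $T$ is symmetric, with eigenvalues in $[-\frac12,0]$.*

To form the frame, let $h$ be a large multiple of all denominators in the coordinates of the sites and painted points. Take a large rectangle around them and give every remaining pixel the background color.

### 4.3 The Simulation

The tracker enters an operation with $\delta\approx4^{-n}$, so the memory of the machine is the small gap $F_*-F$. At the $j$-th loop site visited, $1\le j\le t$, the intended coordinates are

$$\bar\delta=4^{-n-k(j-1)},\qquad \bar\sigma=\tfrac12\,4^{\,n-jl}\,\bar\delta^{\,2}.\tag{16}$$

The ratio $\sigma/\delta^2$ counts down. By (10), the curvature of the window makes the gate disappear exactly at $j=t$. The tracker then leaves the cycle at a site which records $t\bmod d$, and it enters the next operation with $\delta\approx4^{-(n+kt)}$.

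The gap shrinks geometrically throughout. This makes every step an ascent, and it makes the nonlinear errors summable. The Appendix gives the estimates. They also show that each instruction of the register machine takes at least one iteration.

## 5 Lower Bounds

**Corollary 1.** *Assume exact arithmetic.*

*(a) On the frame of Theorem 1, no algorithm decides from a rational $y$ whether $\tau(y)<\infty$. No computable function of the bit length of $y$ bounds the finite values of $\tau(y)$.*

*(b) Let $y$ be uniform in the pixel of Theorem 1. For every computable, nondecreasing and unbounded $\varphi:\mathbb N\to\mathbb N$, the expectation of $\varphi(\tau(y))$ given $\tau(y)<\infty$ is infinite.*

*(c) Use the precomputed normalization and the fixed model $q$, and let the frame and radius be inputs. Termination is undecidable even for starts at lattice nodes. No computable function of the number of pixels bounds the finite values of $\tau$ for such starts.*

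*Proof.* For (a), start at the center of $U_i$. A computable bound on $\tau$ would bound the running time of the register machine on its halting inputs, which would decide halting.

For (b), suppose that the expectation is at most an integer $K$. If the machine halts on input $i$ after $s_i$ instructions, then $\varphi(s_i)\,h^2\operatorname{area}(U_i)\le K$. This again gives a computable bound on $s_i$.

For (c), replace $h$ by a multiple that makes the center of $U_i$ a lattice node, and give the new pixels the background color. Neither $T$ nor $F$ changes. Steps between sites remain longer than one pixel, and steps at the resting site still tend to zero. ∎

The model can also be the histogram of a target that is present in the frame. Let the $c_u^2$ be proportional to positive integers $n_u$. A circle of radius $5^{j/2}$ pixels about a node contains $4(j+1)$ nodes. Choose $j$ with $4(j+1)\ge\sum n_u$, and take $h^2>5^j$. In a window far from the sites, give $n_u$ nodes of this circle the color $u$, and give all other pixels one new color.

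Use the histogram of that window as $q$. Near the sites this only multiplies $\rho$ and the weights by a constant. Theorem 1 therefore still holds, except that the new color is invisible during the runs. Exhaustive search finds a perfect match in this frame with one evaluation per pixel.

The simulation needs unlimited precision, but a large lower bound survives rounding.

**Theorem 2.** *For the precomputed normalization there exist a frame, a radius, a rational model, a start at a lattice node and a constant $\kappa>0$ with the following property. If every evaluation of $T$ and $\rho$ has an arbitrary error of at most $2^{-B}$, and $B$ is large enough, then the tracker performs at least $\kappa2^{B/2}$ iterations.*

## 6 Discussion

These are worst-case results. The frames are artificial, rely on exact equalities, and have radii that we have not tried to keep small. They do not conflict with the speed observed in [5]. If locations are rounded to a fixed grid, the state space is finite and termination is decidable.

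The results do identify what a guarantee would require. With a one-color model the weights cancel and the fixed-weight theory [4, 8] applies. With recomputed weights, asking only that $\rho$ not decrease is too weak.

The classical remedy is a sufficient increase test [1]. Fix $\theta>0$, and halve the step until either $\rho(y_1)\ge(1+\theta|y_1-y_0|^2)\rho(y_0)$ or the step is shorter than $\epsilon$ pixels. Every iteration but the last then multiplies $\rho$ by at least $1+\theta\epsilon^2/h^2$. With the recomputed normalization $\rho\le1$, so a start $y$ with $\rho(y)>0$ needs at most

$$1+\frac{\ln(1/\rho(y))}{\ln(1+\theta\epsilon^2/h^2)}$$

iterations. By Corollary 1, no computable bound exists at $\theta=0$.

We know of no earlier lower bound on the iteration count of this tracker. Universal piecewise affine maps of the plane are due to Moore [14] and to Koiran, Cosnard and Garzon [9]. Cardona, Miranda and Peralta-Salas [2] constructed a universal gradient flow in the plane. In those works the map or potential is designed freely, while here it must arise from a finite image through (1) and (2).

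Space-bounded computations have been embedded in the $k$-means method [15] and in online gradient descent [3], in growing dimension. The principle that summable errors allow an infinite simulation is also used by Korda [10].

## APPENDIX

### Proof of Lemma 1

A vector $\Theta$ is interior to the convex cone $\mathcal K$ if and only if $\psi(\Theta)>0$ for every nonzero linear functional $\psi$ that is nonnegative on $\mathcal K$. Write such a functional as

$$\psi=\sum_a\bigl(\phi_aF+\omega_aW+\alpha_a\cdot N+\langle\Lambda_a,J\rangle+r_aR+\gamma_a\cdot Q\bigr),\qquad\sum_a\phi_a=0.$$

At a resting site $\Lambda_a$ is a multiple of the identity and the last two terms are absent.

*Test patterns.* Fix a site $a$ and a vector $z$ with $|z|<1$. For small $w$, take the two chords of the rim of $a$ with midpoints $a+z\pm w$. For generic $w$ their four endpoints lie on no other rim. Indeed, there are only finitely many endpoints to avoid, and the midpoints of the chords with a given endpoint lie on a circle.

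Contract the four points slightly toward their centroid $a+z$. As the contraction vanishes, $D\to0^+$ at $a$, while the data at all other sites stay bounded. We apply $\psi\ge0$ to these patterns and compare powers of $D$ in (7).

*The entries $Q$ and $R$.* At a moving site, order $D^{-5/2}$ gives $\gamma_a\cdot(z-v)\,(z\cdot e)^2\ge0$. Taking $z$ near $v$ yields $\gamma_a=0$. Order $D^{-3/2}$ then gives

$$-(z-v)^\top\Lambda_az-r_a\,z\cdot e\ge0.\tag{A.1}$$

At $z=v$ this says $r_a\ge0$. Part (a) follows.

*Functionals with all $r_a=0$.* We claim that such a nonzero $\psi$ has $\psi(\Theta)>0$.

At a moving site put $z=v+w$ in (A.1). Then $w^\top\Lambda_av+w^\top\Lambda_aw\le0$ for all small $w$. Hence $\Lambda_av=0$, so $\Lambda_a=\xi\nu^\top$ for some vector $\xi$, and $(\xi\cdot w)(\nu\cdot w)\le0$ for all $w$. This forces $\Lambda_a=-\kappa_a\nu\nu^\top$ with $\kappa_a\ge0$. At a resting site, order $D^{-3/2}$ gives $\Lambda_a=-\kappa_aI$ with $\kappa_a\ge0$.

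In both cases, order $D^{-1/2}$ at $z=v$ gives $\omega_a\ge0$. The hypotheses on $\Theta$ now imply $\psi(\Theta)\ge0$, with equality only if all $\omega_a$ and $\kappa_a$ vanish.

Suppose that they vanish. Order $D^{-1/2}$ gives $\alpha_a\cdot(z-v)\ge0$ for all $z$, so $\alpha_a=0$. One-point patterns then give

$$\sum_a\phi_a\bigl(1-|x-a|^2\bigr)_+^{1/2}\ge0$$

off the rims, and by continuity everywhere. This function has integral zero because $\sum\phi_a=0$, so it vanishes identically.

If some $\phi_a\ne0$, take a vertex of the convex hull of the sites with nonzero $\phi_a$. Some point is visible from this vertex and from no other such site, a contradiction. Thus $\psi=0$, and the claim holds.

*Conclusion.* Let $\Theta_R$ be $\Theta$ with all $R$ entries equal to $R$. The unit functionals that are nonnegative on $\mathcal K$ form a compact set. Its relatively open subsets $\{\psi:\psi(\Theta_R)>0\}$ increase with $R$. They cover it, by the claim when all $r_a=0$, and by taking $R$ large otherwise. One of them is therefore the whole set. Together with (a), this proves (b). ∎

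### Proof of Lemma 2

*Padding.* Fix any site $a_1$, and list the sites as $a_1,a_2,\dots$ in order of nondecreasing distance from it. For $j\ge2$, the point $a_j+(a_j-a_1)/|a_j-a_1|$ is on the rim of $a_j$ and at distance greater than one from all earlier sites. Near it, fix a closed disc $O_j$ which meets no rim, is visible from $a_j$, and is invisible from the earlier sites.

Let $X$ be a finite rational set with $P=P_X(a_1)>0$. For $j=2,3,\dots$ we add to it two rational points $x,x'\in O_j$. If $p$ is the current value of $P_X(a_j)$, we require

$$|x-a_j|^2+|x'-a_j|^2+Ps^2=p+2\tag{A.2}$$

for some rational $s$.

This ellipsoid in $\mathbb R^5$ has a rational point with $s=0$, by the four-square theorem. Projection from that point shows that its rational points are dense. Its points with $x\ne x'$ in the interior of $O_j$, outside any given finite set, form a nonempty open subset. A suitable pair therefore exists.

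The new value of $P_X(a_j)$ is $Ps^2>0$, and the earlier values are unchanged. The padded set, with coefficient $\sqrt P$, is an exact color.

*Approximation.* Let $X$ be a pattern with $\Phi(X)\neq0$. Replace each of its points by $M$ distinct rational points within distance $1/M$. Pad the result, taking for $a_1$ a site that sees $X$, and call it $X_M$.

The number of padding points is fixed, and they stay away from all rims. At a site that sees $X$, the values of $m/M$, $z$ and $D$ for $X_M$ thus converge to those of $m$, $z$ and $D$ for $X$. At any other site the data of $X_M$ stay bounded. By (7), $\Phi(X_M)/\sqrt M\to\Phi(X)$.

*Solving for the coefficients.* Choose a simplex in $\mathcal K$ with $\Theta$ in its interior. Its vertices are nonnegative combinations of finitely many vectors $\Phi(X)$. The vector $\Theta$ remains in the cone of these generators when they are perturbed slightly. Hence $\Theta$ is a nonnegative combination of the rational data vectors of exact colors. We choose these colors one after another, disjoint from each other and from the given finite set.

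By Carathéodory's theorem, $\Theta$ is a positive combination of a linearly independent subfamily. This subfamily has at most $11|A|$ members. The multipliers are the unique solution of a rational linear system, so they are rational. Absorbing them into the coefficients preserves exactness. ∎

### Proof of Lemma 3

*Gate colors.* For a loop site $a$, take the four-point test pattern from the proof of Lemma 1 with $z=(5v_a-\nu_a)/4$. Perturb it, keeping its centroid, to a set $Y_a$ of four distinct rational points visible from $a$. Then $Y_a\cup\{b_a\}$ has centroid $a'$. The number $P_a=P_{Y_a}(a)$ can be made arbitrarily small while $Y_a$ stays away from the other rims.

Pad $Y_a\cup\{b_a\}$ as above, with $a_1=a$, and give it the coefficient $\sqrt{P_a}$. This exact color is the *gate color* of $a$. We choose the gate colors pairwise disjoint.

Let $\Delta$ be the total data vector of the gate colors, where at a loop site its own gate color is counted in the $F$ entry only. The vector $\Delta$ is rational. Each contribution to it is $\sqrt{P_a}$ times a bounded quantity, so $\Delta\to0$ as all $P_a\to0$.

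*The other colors.* Let $\Theta$ have equal $F$ entries, all $N$ and $Q$ entries zero, and the following remaining entries.

| Site | $W$ | $J$ | $R$ |
|---|---|---|---|
| loop | $1$ | $6L_a$ | $5/P_a+25g_a$ |
| exit | $6$ | $6L_a$ | $R_0$ |
| resting | $6$ | trace $-3$ | none |

Let $\Theta_0$ be the same vector with every $R$ entry equal to $R_0$. By Lemma 1(b), we can fix a rational $R_0$ with $\Theta_0\in\operatorname{int}\mathcal K$. Then choose the $P_a$ so small that $\Theta_0-\Delta\in\operatorname{int}\mathcal K$ and $5/P_a+25g_a\ge R_0$.

Lemma 1(a) gives $\Theta-\Delta\in\operatorname{int}\mathcal K$. Realize this vector by Lemma 2, avoiding the gate colors. There are at most 1761 sites, so the total number of colors is at most $11\cdot1761+880=20251$. By construction $F$ has the same value at all sites.

*Part (a).* Let $N^\circ$ and $W^\circ$ be the sums in (5) and (3) over all colors except the gate color of $a$. They are analytic near $a$, and their data are those of $\Theta$.

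When the gate is visible, the gate color has five visible points with centroid $a'$. It adds nothing to $N_a$ and adds $5+O(\delta)$ to $W$. Thus $T=a'+N^\circ/(6+O(\delta))$. Since $Q=0$, the quadratic term in the expansion of $N^\circ$ is $O(\delta\sigma)$. This gives the formula for $T$. By (4), this analytic branch of $F$ has gradient $6v_a$ at $a$, which gives the formula for $F$.

*Part (b).* By (10) the gate is invisible. With $\beta(y)=\sqrt{P_a/P_{Y_a}(y)}$,

$$T=a'+\frac{N^\circ-\beta\,(b_a-a')}{W^\circ+4\beta}.\tag{A.3}$$

The right side is analytic near $a$, and its value at $a$ is $a^*$.

At $a$ we have $\partial_eP_{Y_a}=2(5v_a-\nu_a)\cdot e_a=-10$, so $\partial_e\beta=5/P_a$. The derivative of (A.3) along $e_a$ is therefore

$$\tfrac65L_ae_a+\frac{R-5/P_a}{25}\,(b_a-a')=E_a.$$

By (4), this branch of $F$ has gradient $5(a^*-a)=6v_a-\nu_a$ at $a$. Both formulas follow because $\sigma\le\delta^2$.

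*Parts (c) and (d).* No painted point is on the rim of these sites, and the total data are those of $\Theta$. Part (c) follows from (4) and (5). At the resting site, (7) shows that $J$ is symmetric and negative semidefinite. The Jacobian of $T$ is $J/6$, and its trace is $-\frac12$. ∎

### Proof of Theorem 1

We fix the colors first, then $h$, and finally a large integer $n_0$. Implied constants depend only on the sites and colors, unless $h$ is indicated.

Given $i$, compute an encoding $n\ge n_0$ of the corresponding initial register contents. Let $U_i$ consist of the points $a+\delta e_a+\sigma f_a$, with $a$ the first site of the first operation, such that

$$|\delta/\bar\delta-1|<\tfrac1{50},\qquad|\sigma/\bar\sigma-1|<\tfrac1{50}.$$

Here $\bar\delta,\bar\sigma$ are given by (16) with $j=1$. For large $n_0$, all these rectangles lie in the pixel centered at $a$.

*The orbit of $T$ follows the machine.* At a loop site define the errors

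$$\lambda=\ln\frac{\delta}{\bar\delta},\qquad\mu=\ln\frac{\sigma/\delta}{\bar\sigma/\bar\delta}.$$

Initially both have absolute value below $\frac1{20}$. We show by induction that the orbit visits the intended sites and that $|\lambda|,|\mu|\le\frac1{10}$.

Under these bounds $0<\sigma\le\delta$, because $\bar\sigma/\bar\delta\le\frac18$. Also, $\sigma/\delta^2$ is within a factor $\exp(1/5)<\frac54$ of $\frac12\,4^{n-jl}$.

If $j<t$, then $\sigma\ge\frac85\delta^2$. Since $\sigma$ is small, (10) shows that the gate is visible. Moreover $\delta^3\le\delta\sigma$, so Lemma 3(a) and (13) give the next coordinates

$$\delta'=4^{-k}\delta\,(1+O(\delta)),\qquad\sigma'=4^{-2k-l}\sigma\,(1+O(\delta)).$$

Both errors change by $O(\bar\delta)$.

If $j=t$, then $\sigma\le\frac58\delta^2$. By Lemma 3(b), the next point is $a^*+\frac12\delta e_{a^*}+O(\delta^2)$. If the machine halts here, Lemma 3(c) places the following point within $O(\delta^2)$ of the resting site. Otherwise, by (15), its displacement from the first site of the next operation is

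$$4^{-k}\delta\bigl(e_++\tfrac12\,4^{-l_+}f_+\bigr)+O(\delta^2).$$

This agrees with (16) for the new value $n+kt$. The error $\lambda$ changes by $O(\bar\delta)$, and $\mu$ is reset to $O(\bar\delta)$.

The value $\bar\delta$ falls by a factor of at least four from one loop site to the next. The errors accumulated over the entire run are therefore $O(4^{-n_0})$. For large $n_0$ this is below $\frac1{20}$, which closes the induction.

*Steps from moving sites are accepted.* At a point $a+\eta$ near an exit site, put $\delta=-v_a\cdot\eta$. At every moving site visited we then have

$$|\eta|=O(\delta),\qquad F=F_*-6\delta+O(\delta^2).$$

The next point either has $\delta'\le0.6\,\delta$ or lies within $O(\delta^2)$ of the resting site. In both cases $F$ increases by at least $2\delta$. This settles the precomputed normalization.

For the recomputed normalization, $\rho$ is proportional to $F/\sqrt Z$. All sites are lattice nodes, so central symmetry of the lattice gives

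$$Z(a+\eta)=Z_*+S(\eta)+O_h(|\eta|^2),\qquad S(\eta)=\sum_{x\in h^{-1}\mathbb Z^2,\ |x|=1}|x\cdot\eta|.\tag{A.4}$$

The value $Z_*$ is the same at all sites and is at least a constant times $h^2$. The sum has $M$ terms, where $4\le M\le4h$. One step therefore changes $\ln Z$ by $O(\delta/h)+O_h(\delta^2)$, while $\ln F$ increases by at least $\delta/F_*$. Choosing $h$ large, and then $n_0$ large, makes $\rho$ increase.

*Steps at the resting site are accepted.* Write $T(a+\eta)=a+\eta'$. By Lemma 3(d), $|\eta'|\le0.6|\eta|$ for small $\eta$. By (4), $\nabla F(a)=0$ and the Hessian of $F$ has eigenvalues in $[-9,-6]$. Hence

$$F(a+\eta')-F(a+\eta)\ge(3-4.5\cdot0.36)|\eta|^2-O(|\eta|^3)\ge0.$$

The nodes in (A.4) are invariant under a quarter turn, so $M|\eta|/2\le S(\eta)\le M|\eta|/\sqrt2$. Thus $S(\eta')\le0.85\,S(\eta)$, and $Z$ does not increase for small $\eta$. So $\rho$ does not decrease under either normalization.

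*Stopping.* For large $h$, distinct sites are at least two pixels apart. For large $n_0$, every step from a moving site is then longer than one pixel, and the tracker does not stop there. At the resting site the steps tend to zero, so it stops for every $\epsilon>0$. The resting site is reached if and only if the machine halts.

Finally, exactness makes every painted color visible from each site, and hence from all nearby points. The background is visible there when $h$ is large. ∎

### Proof of Theorem 2

Take two sites on the horizontal axis, each the successor of the other. Let $e_a=-v_a/|v_a|^2$, and let $f_a=-f_{a'}$ be a vertical unit vector. Prescribe equal values of $F$ and, at both sites,

$$W=1,\quad N=0,\quad Je_a=e_{a'},\quad Jf_a=\tfrac12f_{a'},\quad Q=2(R-1)e_{a'},$$

with the same large rational $R$. Lemmas 1 and 2 realize these data. From (5) and (4),

$$\partial_e^2T=Q-2RJe_a=-2e_{a'},\qquad\partial_e^2F=-R-2|e_a|^2.$$

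The last value is the same at both sites; call it $2H$. For $y=a+\delta e_a+\sigma f_a$ with small $\delta>0$ and $|\sigma|\le\delta^2$, the coordinates of $T(y)$ and the value of $F$ satisfy

$$\delta'=\delta-\delta^2+O(\delta^3),\qquad\sigma'=\tfrac12\sigma+O(\delta^3),\qquad F(y)=F_*-\delta+H\delta^2+O(\delta^3).$$

Start at $\sigma=0$ and a small rational $\delta=\delta_0$. Choose $h$ so that this point and all painted points are lattice nodes, and the sites are many pixels apart.

There is a constant $K$ such that, as long as $\delta^2\ge K2^{-B}$, the computed next point satisfies

$$\delta-2\delta^2\le\delta'\le\delta-\tfrac12\delta^2,\qquad|\sigma'|\le\delta'^2.$$

Then $F$ increases by at least $\delta^2/3$. For large $K$, the resulting gain in $\rho$ exceeds the two evaluation errors in Step 2, so the step is accepted. The step is longer than one pixel, so the tracker continues.

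Each such iteration increases $1/\delta$ by at most $2/(1-2\delta)\le3$. The tracker therefore performs at least $\bigl(2^{B/2}/\sqrt K-1/\delta_0\bigr)/3$ iterations. ∎
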